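# Real-Time Energy Pricing Under Arbitrary Monotone Demand Response: Nearly Tight Regret Bounds for Split Tariffs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Real-time pricing for load flattening is studied without a parametric consumer model. The load is a base load plus $K$ bounded zonal responses. Each response is nonincreasing in price, but may be discontinuous and may be chosen anew in every slot by an adaptive adversary. The utility has a menu of $N$ prices, may split a zone among several of them, and pays the squared deviation of the load from a target. The minimax regret over $T$ slots is determined within a factor $O(\log^{1/3}T)$ whenever $N\ge16T^{1/3}$. Suppose each zone holds at most a $1/K$ share of the flexibility. Then, up to logarithms in $N$ and $T$, the regret is $\min\{T,(KT)^{2/3}+K^{3/7}T^{5/7}\}$ with one aggregate meter, and $T^{2/3}+K^{-1/7}T^{5/7}$ with a meter in every zone. One polynomial-time algorithm attains both rates, and it splits no zone when $T\le K^5$ and $T\le K^3$, respectively. For unsplit zones and any horizon, an exponential-time algorithm has pseudo-regret $O((KT)^{3/4}\log^{1/4}N)$.**

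## I. Introduction

Demand response (DR) programs move prices in order to move load. The utility must do so without knowing how its customers will react, and it often sees only their total consumption. Kim and Giannakis [1] cast this task as online convex optimization. They took each load change to be linear in the price and let an adversary choose the slopes. Their regret bounds are $O(\sqrt T)$ with individual feedback and $O(T^{3/4})$ with aggregate feedback. Intermediate feedback structures for linear responses were treated in [2], and stationary parametric models were learned in [3], [4].

The aim of [1] is wider than its model. Its first footnote argues for pricing that withstands nonlinear, correlated and strategic behavior, and leaves open the cost of a richer response model. Its electric vehicle experiment uses loads that switch abruptly. The guarantees, however, concern linearized costs, which say little about such loads. A charger whose threshold lies far from the current price has zero local slope, so a gradient step does not move toward it. It is therefore natural to ask what regret is attainable against the true costs, if one knows only that demand does not rise with price.

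Existing results do not answer this question. For linear responses, bandit convex optimization now gives $\sqrt T$ regret [5], [6]. With one variable per zone and price level, the general bound of [6] becomes $\tilde O((KN)^{3/2}\sqrt T)$, which is vacuous once $N\ge T^{1/3}$. Lipschitz bandits need continuity and have regret of order $T^{(K+1)/(K+2)}$ [7]. Posted-price methods [8] round prices down at a small loss of revenue, which has no counterpart for a two-sided tracking cost. Bounded variation of the cost alone does not remove the polynomial dependence on $N$ [9].

This work answers the question for tariffs that may *split* a zone, that is, charge different prices to different fractions of it. The responses are bounded, additive across zones and nonincreasing. Let $\sigma$ bound the share of flexibility held by one zone, and let $\Gamma=K^2$ for an aggregate meter and $\Gamma=\sigma K$ for zonal meters. For $N\ge16T^{1/3}$, the minimax regret is

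$$\min\Big\{T,\ (\Gamma\log N)^{1/3}T^{2/3}+\sigma^{1/7}(\Gamma\log N)^{2/7}T^{5/7}\Big\}$$

within a factor $O(\log^{1/3}T)$. The exponent $5/7$ reflects a conflict specific to load flattening: a price must be tried on a sizable group to be visible at the meter, but such trials themselves make the load fluctuate. For $T\le\Gamma/\sigma^3$ no splitting is needed, so the result also settles that range when each zone receives one price, as in [1].

The closest technical precedent is due to Okoroafor, Gupta, Kleinberg and Goh [10]. They estimate the average of adversarial monotone functions of one variable by querying quantiles of a weight vector and bracketing the remaining values. That device is borrowed here. Their queries are free and read the function directly, whereas here $K$ functions are superposed and every query is charged. Related regret bounds for objectives built from a bivariate distribution function appear in [11]. Convexifying an aggregative cost by randomization follows offline work such as [12]. The algorithm also uses the fixed-share update [13] and, in the spirit of [14], a random probing amplitude that cancels bias. The new ingredients are a stratified probing design for the squared aggregate load and a lower bound showing that its tradeoff cannot be improved.

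Sec. II states the model, and Sec. III sets up the learning framework. The pricing algorithms are given in Sec. IV and the lower bound in Sec. V. Sec. VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

A utility serves $K$ zones over $T\ge2$ slots. Its price menu is indexed in increasing order by $[N]:=\{1,\dots,N\}$, with $N\ge2$. A *tariff* $q=(q_1,\dots,q_K)$ consists of probability vectors on $[N]$, where $q_k(x)$ is the fraction of zone $k$ that is charged level $x$. The tariff is *unsplit* if every $q_k$ is a point mass. For a function $f$ on $[N]$, write

$$f(q_k):=\sum_xq_k(x)f(x),\qquad V(f):=\sum_{x<N}|f(x+1)-f(x)|.$$

With base load $l^t$, response curves $d_k^t:[N]\to\mathbb R$, target $m^t$ and regularizers $r_k$, the load and the cost in slot $t$ are

$$L^t(q):=l^t+\sum_{k=1}^Kd_k^t(q_k),\qquad c^t(q):=\big(L^t(q)-m^t\big)^2+\sum_{k=1}^Kr_k(q_k).\tag{1}$$

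The following are assumed, for a known $\sigma\in[1/K,1]$.

- **(a1)** Each $d_k^t$ is nonincreasing.
- **(a2)** $L^t(q)\in[0,1]$ for all $q$. The values of $d_k^t$ lie in an interval that contains zero and has length $v_k^t$, where $v_k^t\le\sigma$ and $\sum_kv_k^t\le1$.
- **(a3)** $m^t\in[0,1]$. Each $r_k$ is known, with $\min r_k=0$ and $V(r_k)\le1/K$.

At the start of slot $t$, an adversary who knows the past chooses $l^t$, $\{d_k^t\}$ and $m^t$, and discloses $m^t$. The utility then draws and posts a tariff $q^t$. With *aggregate feedback* it observes only $Y^t:=L^t(q^t)$. With *zonal feedback* it also observes $l^t$ and the numbers $d_k^t(q_k^t)$. The curves themselves are never revealed. Set

$$\Gamma:=K^2\ \text{ (aggregate)},\qquad\Gamma:=\sigma K\ \text{ (zonal)}.\tag{2}$$

**Remark 1.** After scaling, the model includes the linear responses of [1] with nonnegative elasticities on a finite menu, together with the sparsity and fairness penalties used there. The target may be the mean of the past loads. Including the current load in that mean, as in [1], changes cumulative costs by $O(\log T)$.

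**Remark 2.** Splitting can be necessary for a flat load, since identical chargers facing one price are either all on or all off. It can be implemented by broadcasting $q_k$ and letting each smart meter draw its own price; see Corollary 1.

## III. Online Learning Approach

### A. Regret Model

A useful benchmark should be allowed to change with the load. For a given integer $1\le S\le T$, let $\mathcal U_S$ be the set of tariff sequences that are constant on each part of some partition of the horizon into $S$ intervals. Define

$$R_S(T):=\mathbb E\Big[\sum_{t=1}^Tc^t(q^t)-\min_{u\in\mathcal U_S}\sum_{t=1}^Tc^t(u^t)\Big].\tag{3}$$

The case $S=1$ is the usual regret against the best fixed tariff. As in [1], the benchmark is evaluated on the realized curves and targets. The bounds are expressed through

$$\Psi(\tau):=\min\{1,\ \tau^{1/3}+\sigma^{1/7}\tau^{2/7}\}.\tag{4}$$

Below, $C$ and $c_0$ denote positive absolute constants whose values may change. The expectation $\mathbb E_t$ is conditional on the past and on the adversary's choice in slot $t$. The index $t$ is dropped when only one slot is involved.

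### B. Dealing With Discontinuous Responses

No fixed coarse grid approximates every monotone curve, so the grid must follow the learner's weights. Let $\pi$ be a positive probability vector on $[N]$ with distribution function $\Pi$, and let $n\ge2$. Define *nodes* and their empirical distribution by

$$x_j:=\min\Big\{x:\Pi(x)\ge\frac{j-1}{n-1}\Big\},\quad j\in[n],\qquad\bar q:=\frac1n\sum_{j=1}^n\delta_{x_j},\tag{5}$$

where $\delta_x$ is the point mass at $x$. Nodes may repeat, and $x_1=1$, $x_n=N$. For a level $x$, put $j^-(x):=\max\{j:x_j\le x\}$, $j^+(x):=\min\{j:x_j\ge x\}$ and $x^\pm:=x_{j^\pm(x)}$. The second inequality below is essentially the bracketing argument of [10].

**Lemma 1:** *For every $f:[N]\to\mathbb R$,*

$$|f(\bar q)-f(\pi)|\le\frac{V(f)}n,\qquad\sum_x\pi(x)\big(|f(x^-)-f(x)|+|f(x)-f(x^+)|\big)\le\frac{2V(f)}n.$$

*Proof:* The number of indices with $x_j\le x$ is $\lfloor(n-1)\Pi(x)\rfloor+1$, which is within one of $n\Pi(x)$. Summation by parts gives the first bound.

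In the second sum, nodes contribute zero. The levels strictly between $x_j$ and $x_{j+1}$ have total weight less than $1/(n-1)\le2/n$. At each of them, the expression in parentheses is at most the variation of $f$ on $[x_j,x_{j+1}]$. Summing over $j$ completes the proof. ■

## IV. Real-Time Price Setting

### A. Stratified Probing

Fix integers $M\ge1$ and $A\ge\max\{M,2\}$, and let $n:=MA$. Divide $[n]$ into consecutive blocks $\mathcal B_1,\dots,\mathcal B_M$ of size $A$. Each zone has weights $\pi_k$, with nodes $x_{kj}$ and distribution $\bar q_k$ given by (5). Write $\bar q:=(\bar q_1,\dots,\bar q_K)$.

For every zone $k$ and block $b$, draw $J_{kb}$ uniformly from $\mathcal B_b$. If $M\ge2$, also draw $J_{k0}$ uniformly from $[n]$. All draws are independent. Let $W$ be the number of draws per zone, so that $W=1$ if $M=1$ and $W=M+1$ otherwise. Put

$$\hat q_k:=\frac1W\sum_b\delta_{x_{k,J_{kb}}}.$$

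The draws inside a block compare nearby prices, while $J_{k0}$ compares different blocks. For $j\in\mathcal B_b$, define the score

$$Z_{kj}:=W\big(A\,\mathbb I\{J_{kb}=j\}-1\big)+W\big(M\,\mathbb I\{J_{k0}\in\mathcal B_b\}-1\big),\tag{6}$$

where the second term is omitted if $M=1$. Since $W\le2M$ and $M\le A$,

$$|Z_{kj}|\le4n,\qquad\mathbb E_tZ_{kj}^2=W^2(A+M-2)\le8Mn.\tag{7}$$

If $M=1$, post $q=\hat q$ and set $\omega=1$. If $M\ge2$, draw an independent copy $\hat q'$ of $\hat q$, and toss one fair coin for all zones to choose between

$$(q,\omega)=(\hat q,\,-2)\qquad\text{and}\qquad(q,\omega)=\big(\tfrac12(\hat q+\hat q'),\,8\big).\tag{8}$$

The scores always refer to $\hat q$.

**Lemma 2:** *Let $F(q)=F_0+\sum_kf_k(q_k)$ be any affine function fixed before the draws, and let $\Delta:=f_k(x_{kj})-f_k(\bar q_k)$. Then*

$$\mathbb E_t[\omega Z_{kj}F(q)]=\Delta,\qquad\big|\mathbb E_t[\omega Z_{kj}F(q)^2]-2F(\bar q)\Delta\big|\le\mathbb I\{M=1\}(\max f_k-\min f_k)^2.$$

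*Under (a1)–(a2), the load $Y$ has conditional mean $\bar L:=L(\bar q)$ and conditional variance at most $\sigma/M^2$.*

*Proof:* Condition on the coin, and let $s\in\{1,\frac12\}$ be the weight of $\hat q$ in $q$. The mean of $q$ is $\bar q$. Thus $F(q)-F(\bar q)$ is a sum of independent centered terms, one per draw. The term of $J_{kb}$ is $s\xi/W$, where $\xi$ is $f_k(x_{k,J_{kb}})$ minus its mean. For any centered function $z$ of $J_{kb}$, independence gives

$$\mathbb E[zF]=\frac sW\mathbb E[z\xi],\qquad\mathbb E[zF^2]=2F(\bar q)\frac sW\mathbb E[z\xi]+\frac{s^2}{W^2}\mathbb E[z\xi^2].$$

Let $\bar f$ be the average of $f_k(x_{ki})$ over the indices $i$ in the block containing $j$. For the two summands of (6), $\mathbb E[z\xi]/W$ equals $f_k(x_{kj})-\bar f$ and $\bar f-f_k(\bar q_k)$, respectively. These add up to $\Delta$.

If $M\ge2$, then (8) gives $\mathbb E[\omega s]=1$ and $\mathbb E[\omega s^2]=0$, so both identities are exact. If $M=1$, the error is $\Delta^2-\mathbb E\xi^2$, which obeys the stated bound.

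Finally, by (a1) the oscillations of $d_k$ over the blocks sum to at most $v_k$. The variances of the variables $\xi$ of $\hat q_k$ therefore sum to at most $v_k^2/4+v_k^2/4$. For either outcome of the coin, $\operatorname{Var}Y\le\sum_kv_k^2/(2W^2)\le\sigma/M^2$. ■

### B. Algorithm for Split Tariffs

Set $U_k:=0$ under aggregate feedback and $U_k:=Y-d_k(q_k)$ under zonal feedback. The marginal cost of level $x$ in zone $k$ is estimated by

$$g_k(x):=\omega\Big[(Y^2-U_k^2)\,Z_{k,j^+(x)}-2m\,(Y-U_k)\,Z_{k,j^-(x)}\Big]+r_k(x).\tag{9}$$

The cost is not monotone in price, but its parts $L^2$ and $-2mL$ are. They are rounded in opposite directions in (9), so that rounding never makes a level look worse than it is. This step uses the load reading itself, and not only the cost.

TABLE I. PRICING ALGORITHM FOR BOTH FEEDBACK STRUCTURES.

| Step | Operation |
|---|---|
| 1 | Let each $\pi_k^1$ be uniform, and set $\eta=K/(200\,\Gamma Mn^2)$ |
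| 2 | For $t=1,\dots,T$, perform steps 3–6 |
| 3 | Compute the nodes of each $\pi_k^t$ by (5) |
| 4 | Draw $q^t$, $\omega$ and the scores as in Sec. IV-A, and post $q^t$ |
| 5 | Read the meters and form $g_k^t$ by (9) |
| 6 | $\pi_k^{t+1}(x)=\dfrac T{T+1}\cdot\dfrac{\pi_k^t(x)e^{-\eta g_k^t(x)}}{\sum_y\pi_k^t(y)e^{-\eta g_k^t(y)}}+\dfrac1{N(T+1)}$ |

The algorithm takes $O(K(N+n))$ operations per slot and uses at most $2(M+1)$ prices per zone.

**Proposition 1:** *Under (a1)–(a3), against every adaptive adversary, the algorithm in Table I satisfies*

$$R_S(T)\le CT\Big(\tau Mn^2+\frac1n+\frac\sigma{M^2}\Big),\qquad\tau:=\frac{\Gamma S\log(NT)}T.\tag{10}$$

*If $\tau\ge\sigma^3$, choose $M=1$ and $A=1+\lceil\tau^{-1/3}\rceil$. Otherwise choose $M=\lceil(\sigma^3/\tau)^{1/7}\rceil$ and $A=\lceil M/\sigma\rceil$. Then*

$$R_S(T)\le CT\,\Psi(\tau).\tag{11}$$

*In the first case all posted tariffs are unsplit.*

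*Proof:* See Appendix A.

The upper bound extends to finite populations and to other smooth costs.

**Corollary 1:** *Assume (a1)–(a3).*

*(i) Suppose $d_k^t$ is the sum of nonincreasing responses $d_i^t$ of finitely many consumers in zone $k$. Let the values of $d_i^t$ lie in an interval containing zero of length $v_i^t\le\varepsilon$, with $v_k^t=\sum_{i\in k}v_i^t$, and let the load lie in $[0,1]$ for all assignments of levels to consumers. Each consumer draws its level independently from $q_k^t$, and the utility's readings and costs are the realized ones. Then (10) and (11) hold with $C\varepsilon T$ added.*

*(ii) Alternatively, replace the square in (1) by $\phi^t(L^t(q))$, where $\phi^t$ is known, convex, and has its first three derivatives bounded by $B$ in absolute value on $[-1,2]$. Then a variant of the algorithm satisfies (10) and (11), with $C$ depending on $B$.*

*Proof:* See Appendix B.

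### C. Unsplit Tariffs at Long Horizons

For $M=1$, the bound (10) contains the term $\sigma T$. It can be removed at a computational price, if the benchmark is also unsplit. Identify unsplit tariffs with vectors $p\in[N]^K$.

**Proposition 2:** *Under (a1)–(a3) and aggregate feedback, there is an algorithm, with running time exponential in $K$, that posts only unsplit tariffs and satisfies, against every adaptive adversary,*

$$\mathbb E\sum_{t=1}^Tc^t(q^t)-\min_{p\in[N]^K}\mathbb E\sum_{t=1}^Tc^t(p)\le C(KT)^{3/4}\log^{1/4}N.$$

*Proof:* See Appendix C.

This is the regret notion and the exponent of $T$ in [1, Proposition 2], now for arbitrary monotone responses.

**Remark 3.** Unless NP $=$ RP, no polynomial-time algorithm posting unsplit tariffs has pseudo-regret $\mathrm{poly}(K)\,T^{1-\beta}$ for a fixed $\beta>0$. To see this, take a graph with $K$ vertices and $E$ edges, and let $N=2$, $\sigma=m^t=1/2$, $l^t=0$ and $r_k=0$. In each slot pick a uniform edge, set $d_k^t(1)=1/2$ at its endpoints, and set all other responses to zero. The cost is $1/4$ if the edge is uncut and zero otherwise. Once the average regret is below $1/(8E)$, some posted vector is a maximum cut with probability at least $1/2$.

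## V. Performance Limits

The next result shows that Proposition 1 is nearly optimal in all its parameters.

**Proposition 3:** *Let $N\ge16T^{1/3}$. For either feedback structure and every pricing policy, there is an oblivious adversary satisfying (a1)–(a3), with $m^t=1/2$ and $r_k=0$, such that*

$$R_S(T)\ge c_0\,T\,\Psi\Big(\frac{\Gamma S\log N}{T\log T}\Big).\tag{12}$$

*If $T\le\Gamma/\sigma^3$, the same bound holds with the benchmark restricted to unsplit tariffs.*

*Proof:* See Appendix D.

The construction hides, in each of $M$ price blocks, one level that is better by about $1/n$. Concentrating a zone on one block would reveal that level sooner. Randomly placed thresholds make such concentration expensive, so finding the hidden levels takes about $\Gamma Mn^3$ slots.

**Corollary 2:** *Assume (a1)–(a3) and $N\ge16T^{1/3}$. Within a factor $O(\log^{1/3}T)$:*

*(i) the minimax value of $R_S(T)$ is $T\,\Psi(\Gamma S\log N/T)$;*

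*(ii) if $T\le\Gamma/\sigma^3$ and both the policy and the benchmark are unsplit, the minimax value of $R_1(T)$ is $\min\{T,(\Gamma\log N)^{1/3}T^{2/3}\}$.*

*Proof:* Here $\log(NT)\le4\log N$, and $\Psi(\lambda\tau)\le\lambda^{1/3}\Psi(\tau)$ for $\lambda\ge1$. Hence (11) and (12) give (i). In (ii) one has $\tau\ge\sigma^3$, so the algorithm does not split and $\Psi(\tau)\le2\min\{1,\tau^{1/3}\}$. The last sentence of Proposition 3 gives the matching bound. ■

Two consequences follow. Up to logarithms, zonal metering shortens the time needed to reach a small average regret by the factor $K/\sigma$. Also, a finite menu is necessary, since (12) becomes linear in $T$ when $\log N\ge T\log T$.

## VI. Conclusion

For bounded additive responses on a finite menu, monotonicity suffices for no-regret load flattening from one aggregate meter. With split tariffs and $N\ge16T^{1/3}$, the optimal regret has been determined within a factor $O(\log^{1/3}T)$, and it is attained in polynomial time. The optimal rate for unsplit tariffs beyond $T=\Gamma/\sigma^3$ remains open. The results are theoretical and concern regret on the realized response curves. They do not address incentive compatibility, or how consumers would have behaved under a different price history.

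## Appendix

### A. Proof of Proposition 1

*Step 1: One slot.* Put $\Delta_k(x):=d_k(x)-d_k(\bar q_k)$ and

$$G_k(x):=2(\bar L-m)\Delta_k(x)+r_k(x).$$

Up to an additive constant, $G_k$ is the gradient of $c$ with respect to $q_k$ at $\bar q$. Lemma 2 gives $\mathbb E_tc(q)\le c(\bar q)+\sigma/M^2$. Since $\sum_kV(G_k)\le3$, convexity and Lemma 1 give, for every tariff $u$,

$$\mathbb E_tc(q)-c(u)\le\sum_k\big[G_k(\pi_k)-G_k(u_k)\big]+\frac3n+\frac\sigma{M^2}.\tag{13}$$

Let $\bar g_k:=\mathbb E_tg_k$. The quantity $U_k$ does not involve $q_k$, so by Lemma 2 it contributes nothing to $\bar g_k$. Applying Lemma 2 to $Y$ yields

$$\bar g_k(x)=2\bar L\Delta_k(x^+)-2m\Delta_k(x^-)+r_k(x)+e_k(x),\qquad|e_k(x)|\le\frac{\sigma v_k}{M^2}.\tag{14}$$

Consequently,

$$G_k(x)-\bar g_k(x)+e_k(x)=2\bar L\big[d_k(x)-d_k(x^+)\big]+2m\big[d_k(x^-)-d_k(x)\big].$$

The right side is nonnegative by (a1). By Lemma 1, its average under $\pi_k$ is at most $4v_k/n$. Thus (13) gives, simultaneously for all $u$,

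$$\mathbb E_tc(q)-c(u)\le\sum_k\big[\bar g_k(\pi_k)-\bar g_k(u_k)\big]+\frac7n+\frac{3\sigma}{M^2}.\tag{15}$$

*Step 2: The weights.* Let $a_k:=1$ under aggregate feedback and $a_k:=\max\{v_k,1/K\}$ under zonal feedback. In both cases $a_k\le\Gamma/K$ and $\sum_ka_k^2\le2\Gamma/K$. Moreover, $|Y-U_k|\le a_k$, $|Y^2-U_k^2|\le3a_k$ and $0\le r_k\le a_k$. By (7) and $|\omega|\le8$,

$$|g_k(x)|\le161\,na_k,\qquad\mathbb E_tg_k(x)^2\le CMna_k^2\qquad\text{for every }x.\tag{16}$$

In particular $\eta|g_k(x)|\le1/2$. Define

$$\Xi_k^t(x):=\sum_y\pi_k^t(y)\,e^{\eta(g_k^t(x)-g_k^t(y))}.$$

The update gives $\pi_k^{t+1}(x)\ge\frac T{T+1}\pi_k^t(x)/\Xi_k^t(x)$, and all weights lie in $[\frac1{N(T+1)},1]$. Hence, for every time interval $\mathcal I$,

$$-\sum_{t\in\mathcal I}\log\Xi_k^t(x)\le1+\log(N(T+1)).\tag{17}$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, (16) gives

$$\log\mathbb E_t\Xi_k^t(x)\le\eta\big[\bar g_k^t(x)-\bar g_k^t(\pi_k^t)\big]+C\eta^2Mn(a_k^t)^2.\tag{18}$$

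Let

$$\Lambda_k:=\max_{\mathcal I,x}\ \sum_{t\in\mathcal I}\log\frac{\Xi_k^t(x)}{\mathbb E_t\Xi_k^t(x)}.$$

The exponential of each sum has mean one, and there are at most $NT^2$ pairs $(\mathcal I,x)$. Jensen's inequality gives $\mathbb E\Lambda_k\le\log(NT^2)$. By (17) and (18), for all $\mathcal I$ and $x$,

$$\sum_{t\in\mathcal I}\big[\bar g_k^t(\pi_k^t)-\bar g_k^t(x)\big]\le\frac{\Lambda_k+1+\log(N(T+1))}\eta+C\eta Mn\sum_{t\in\mathcal I}(a_k^t)^2.$$

This holds on every sample path. It may therefore be applied to the $S$ intervals of the best sequence in hindsight, and averaged over $x$ with that sequence's tariffs. Summing over intervals and zones and taking expectations gives at most

$$\frac{CSK\log(NT)}\eta+\frac{C\eta Mn\Gamma T}K\le CT\Big(\tau Mn^2+\frac1n\Big).$$

Together with (15), this proves (10).

*Step 3: Tuning.* If $\tau>1$, then (11) holds because costs lie in $[0,2]$. If $\sigma^3\le\tau\le1$, all three terms in the parentheses of (10) are $O(\tau^{1/3})$. If $\tau<\sigma^3$, then $M^2/\sigma\le n\le2M^2/\sigma$ and $\tau M^7\le2^7\sigma^3$. All three terms are then $O(\sigma/M^2)=O(\sigma^{1/7}\tau^{2/7})$. ■

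### B. Proof of Corollary 1

(i) Given $q$, the consumers' draws leave the means of $Y$ and $U_k$ unchanged. The load of zone $k$ acquires the variance

$$\nu_k(q_k)=\sum_{i\in k}\big[(d_i^2)(q_k)-d_i(q_k)^2\big]\le\varepsilon v_k.$$

The expected cost thus rises by at most $\varepsilon$. By Lemma 2, the variances of other zones contribute nothing to (14). The same lemma, applied to $(d_i^2)(q_k)$ and $d_i(q_k)$, gives

$$|\mathbb E_t[\omega Z_{kj}\nu_k(q_k)]|\le4\sum_{i\in k}v_i^2\le4\varepsilon v_k.$$

Hence the right side of (15) gains at most $9\varepsilon$, while (16) is unchanged.

(ii) The function $\phi_+(y):=\phi(y)+By$ is nondecreasing. In (9), replace $Y^2-U_k^2$ by $\phi_+(Y)-\phi_+(U_k)$, and $2m$ by $B$. Given the coin, $U_k$ is independent of the scores of zone $k$, so it still contributes zero mean.

Write $\phi_+$ as its quadratic Taylor polynomial at $\bar L$ plus a remainder $\varrho(y-\bar L)$, where $|\varrho'(y)|\le By^2/2$. Lemma 2 handles the polynomial. For the remainder, let $z$ be either summand of (6). Given the coin, write $Y-\bar L=Y'+s\xi/W$ as in the proof of Lemma 2, with $Y'$ independent of $(z,\xi)$. Since $\mathbb Ez=0$, $\mathbb E|z|\le2W$ and $|\xi|\le v_k$,

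$$|\mathbb E[z\varrho(Y-\bar L)]|=\big|\mathbb E\big[z\big(\varrho(Y'+s\xi/W)-\varrho(Y')\big)\big]\big|\le2Bv_k\Big(\mathbb E Y'^2+\frac{v_k^2}{W^2}\Big)\le\frac{4B\sigma v_k}{M^2}.$$

So (14) holds with the nonnegative coefficients $\phi_+'(\bar L)$ and $B$ in place of $2\bar L$ and $2m$, and with error $O(B\sigma v_k/M^2)$. Also $\mathbb E_t\phi(Y)\le\phi(\bar L)+B\sigma/M^2$. Appendix A now applies with $G_k=\phi'(\bar L)\Delta_k+r_k$, after dividing $\eta$ by a constant depending on $B$. ■

### C. Proof of Proposition 2

The algorithm combines the rounding in (9) with exponential weights and least-squares estimation as in [15]. Fix $n\ge2$ and keep weights $\pi$ on $[N]^K$, initially uniform. Form the nodes of each marginal of $\pi$. Let $p^\pm$ be the coordinatewise roundings of $p$, and let $\pi^\pm$ be their laws when $p\sim\pi$.

On the product of the node sets, consider the span of the functions $\mathbb I\{z_k=x\}\,\mathbb I\{z_{k'}=x'\}$. It contains $L$ and $L^2$ and has dimension at most $D:=K^2n^2$. Let $\varphi(z)$ be the vector of values of a basis, and write $\Sigma_\lambda:=\mathbb E_{z\sim\lambda}\varphi(z)\varphi(z)^\top$. By the Kiefer–Wolfowitz theorem [16], there is a distribution $\lambda$ on this grid with $\varphi(z)^\top\Sigma_\lambda^{-1}\varphi(z)\le D$ for all $z$. Post $z$ drawn from

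$$\nu:=\frac\lambda n+\Big(1-\frac1n\Big)\frac{\pi^++\pi^-}2.$$

The kernel $\mathcal K(y,z):=\varphi(y)^\top\Sigma_\nu^{-1}\varphi(z)$ satisfies $|\mathcal K|\le nD$, and $\mathbb E\,\mathcal K(y,z)^2\le D$ for independent $y,z\sim\nu$. Also $\mathbb E_{z\sim\nu}[\mathcal K(y,z)f(z)]=f(y)$ for $f$ in the span. With $r(p):=\sum_kr_k(p_k)$, set

$$g(p):=\mathcal K(p^+,z)Y^2-2m\,\mathcal K(p^-,z)Y+m^2+r(p).$$

Then $|g|\le5nD$. Since $\pi^\pm\le4\nu$, also $\mathbb E_t\sum_p\pi(p)g(p)^2\le CD$. Multiply the weights by $e^{-\eta g(p)}$, with $\eta=1/(5nD)$, and normalize. Telescoping the logarithm of the normalizer and using $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives, for each fixed $p$ and $\bar g:=\mathbb E_tg$,

$$\mathbb E\sum_t\big[\bar g^t(\pi^t)-\bar g^t(p)\big]\le\frac{K\log N}\eta+C\eta DT\le C\Big(K^3n^3\log N+\frac Tn\Big).$$

Since $0\le L(p^+)\le L(p)\le L(p^-)$,

$$\bar g(p)=L(p^+)^2-2mL(p^-)+m^2+r(p)\le c(p).$$

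Moreover, $|c(p^\pm)-\bar g(p)|\le2[L(p^-)-L(p^+)]+|r(p^\pm)-r(p)|$. By Lemma 1, the average of this bound under $\pi$ is at most $6/n$. Thus $\mathbb E_tc(z)\le\bar g(\pi)+8/n$, and the pseudo-regret is at most $C(K^3n^3\log N+T/n)$.

If $T\ge K^3\log N$, take $n=1+\lceil(T/(K^3\log N))^{1/4}\rceil$. Otherwise the trivial bound $2T$ suffices. ■

### D. Proof of Proposition 3

The main step treats one epoch. Its change-of-measure argument follows [17], and masking many subproblems by one noise term follows [18]. Let $\kappa:=K^2$ for aggregate feedback and $\kappa:=1$ for zonal feedback.

**Lemma 3:** *Let $1\le Q\le K$, $M\ge1$ and $A\ge8$ be integers, and let $N=n=MA$. Suppose that $T\le\kappa Mn^3$, and that either $n=8QM^2$, or $M=1$ and $n\le8Q$. Then there is a random oblivious adversary satisfying (a1)–(a3), with $v_k^t\le1/Q$, $m^t=1/2$ and $r_k=0$, together with random levels $X_{kb}\in\mathcal B_b$, such that every policy satisfies*

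$$\mathbb E\sum_t\big[c^t(q^t)-c^t(u)\big]\ge2^{-15}\,\frac Tn,\qquad u_k:=\frac1M\sum_{b=1}^M\delta_{X_{kb}}.$$

*Proof: Construction.* Before the first slot, draw independent uniform levels $X_{kb}\in\mathcal B_b$ and fair bits $I_{kb}$. In each slot, independently draw:

- a fair sign $\epsilon$ and fair bits $\zeta_{kb}$;
- a uniform $Q$-element set $\mathcal Q$ of zones, and uniform $\beta_1,\dots,\beta_K\in[M]$;
- variables $w_0,\dots,w_K$ with density $f(w)=\frac32(1-|w|)^2$ on $[-1,1]$.

With $\alpha:=1/256$, set $l:=\frac12+\frac{\epsilon+w_0}{16}$ and

$$d_k(x):=\frac{w_k}{16K}+\frac\alpha{Kn}\Big(\frac{n+1}2-x-\epsilon\sum_bI_{kb}\zeta_{kb}\mathbb I\{x=X_{kb}\}\Big)+\frac{\mathbb I\{k\in\mathcal Q\}}{16Q}\Big(\mathbb I\{x\le\beta_kA\}-\frac{\beta_k}M\Big).$$

The sum over $b$ takes values in $\{0,1\}$, so the term $-x$ keeps $d_k$ nonincreasing. Also

$$|d_k|\le\frac1{16K}+\frac\alpha K+\frac{\mathbb I\{k\in\mathcal Q\}}{16Q}.$$

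Taking $v_k$ to be twice this bound verifies (a2) and $v_k\le1/Q$.

*Costs.* For a tariff $q$, define

$$\mu_{kb}:=\sum_{x\in\mathcal B_b}q_k(x),\qquad e_{kb}:=\sum_{b'\le b}\Big(\mu_{kb'}-\frac1M\Big),\qquad h_k:=M\sum_b\Big(\mu_{kb}-\frac1M\Big)^2.$$

Then

$$L(q)-\frac12=\epsilon\Big(\frac1{16}-\Phi_1\Big)+\Phi_2+\Phi_3+\frac1{16}\Big(w_0+\frac1K\sum_{k=1}^Kw_k\Big),$$

where

$$\Phi_1:=\frac\alpha{Kn}\sum_{k,b}I_{kb}\zeta_{kb}\,q_k(X_{kb}),\quad\Phi_2:=\frac\alpha{Kn}\sum_{k,x}q_k(x)\Big(\frac{n+1}2-x\Big),\quad\Phi_3:=\frac1{16Q}\sum_{k\in\mathcal Q}e_{k,\beta_k}.$$

Both $q^t$ and $u$ are independent of the draws of slot $t$. For either of them, the expected cost equals a common constant plus

$$\mathbb E\big[-\Phi_1/8+\Phi_1^2+(\Phi_2+\Phi_3)^2\big].\tag{19}$$

The numbers $\mu_{kb}-1/M$ are the cyclic differences of $e_{k1},\dots,e_{kM}$, since $e_{kM}=0$. Hence $h_k\le4M^2\operatorname{Var}_{\beta_k}(e_{k,\beta_k})$. Bound the second moment below by the variance over $\beta_1,\dots,\beta_K$, and then average over $\mathcal Q$. For fixed $q$ this gives

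$$\mathbb E(\Phi_2+\Phi_3)^2\ge\frac{\sum_kh_k}{1024\,KQM^2}=\frac{\sum_kh_k}{128\,Kn}.$$

The equality holds because either $n=8QM^2$, or $M=1$ and every $h_k$ vanishes.

For the benchmark $u$, one has $\Phi_3=0$, $\mathbb E\Phi_1=\alpha/(4n)$ and $\Phi_1^2\le\alpha^2/(8n)$. Independence of the $X_{kb}$ gives $\mathbb E\Phi_2^2\le\alpha^2/(12KM^3)\le2\alpha^2/(3n)$. For the policy, put

$$H:=\frac1{KT}\sum_{t,k}\mathbb Eh_k^t,\qquad\gamma:=\frac1{KT}\sum_{t,k,b}\mathbb E\big[I_{kb}\,q_k^t(X_{kb})\big].$$

It follows from (19) that

$$\frac1T\,\mathbb E\sum_t\big[c^t(q^t)-c^t(u)\big]\ge\frac\alpha{16n}\Big(\frac12-\gamma\Big)+\frac H{128n}-\frac{\alpha^2}n.\tag{20}$$

*Information.* Fix $(k,b)$. Call $w_0$ the masking noise under aggregate feedback, and $w_k$ under zonal feedback. Augment the transcript with the policy's random seed, the variables $X,I$ of all other pairs, and, after each slot, all of that slot's draws except $\zeta_{kb}$ and the masking noise. Let $P_0$ be the law of this transcript given $I_{kb}=0$, and let $P_x$ be its law given $I_{kb}=1$ and $X_{kb}=x$.

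Given the past and the added variables, the readings of slot $t$ determine, and are determined by, one rescaled number. Its density is $f$ under $P_0$ and $(f+f_z)/2$ under $P_x$. Here $f_z$ is $f$ shifted by $z$, with $|z|=16\alpha\,q_k^t(x)/(n\sqrt\kappa)$. Bounding relative entropy by the $\chi^2$-divergence gives

$$\mathrm{KL}\Big(f\,\Big\|\,\frac{f+f_z}2\Big)\le\int\frac{(f-f_z)^2}{2(f+f_z)}\le\int\big(\sqrt f-\sqrt{f_z}\big)^2\le z^2\int\big((\sqrt f)'\big)^2=3z^2.$$

Now use the chain rule, the bound $\sum_{x\in\mathcal B_b}q_k(x)^2\le\mu_{kb}^2$, and $\Pr(I_{kb}=0)=1/2$. These give

$$\frac1A\sum_{x\in\mathcal B_b}\mathrm{KL}(P_0\|P_x)\le\frac{768\,\alpha^2}{\kappa n^2A}\sum_t\mathbb E_{P_0}(\mu_{kb}^t)^2\le\frac{1536\,\alpha^2}{\kappa n^2A}\sum_t\mathbb E(\mu_{kb}^t)^2.\tag{21}$$

Since $\sum_b\mu_{kb}^2=(1+h_k)/M$ and $T\le\kappa Mn^3$, the right side of (21), averaged over $(k,b)$, is at most $1536\,\alpha^2(1+H)$.

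For $x\in\mathcal B_b$, let $\rho_{kb}(x):=T^{-1}\sum_tq_k^t(x)/\mu_{kb}^t$, with $0/0:=0$. These numbers are nonnegative and sum to at most one. Pinsker's inequality gives

$$\mathbb E_{P_x}\rho_{kb}(x)\le\mathbb E_{P_0}\rho_{kb}(x)+\sqrt{\mathrm{KL}(P_0\|P_x)/2}.$$

Averaging over $x$, $k$ and $b$, and using Jensen's inequality, yields

$$\frac1{KM}\sum_{k,b}\mathbb E\big[I_{kb}\,\rho_{kb}(X_{kb})\big]\le\frac1{2A}+14\alpha\sqrt{1+H}.$$

For $x\in\mathcal B_b$ one has $q_k(x)\le q_k(x)/(M\mu_{kb})+|\mu_{kb}-1/M|$. Also $\sum_b|\mu_{kb}-1/M|\le\sqrt{h_k}$. Therefore

$$\gamma\le\frac1{16}+14\alpha\sqrt{1+H}+\sqrt H\le\frac18+2\sqrt H\le\frac14+8H.$$

After substitution in (20), the coefficient of $H$ is positive. The remaining terms equal $\alpha/(64n)-\alpha^2/n\ge2^{-15}/n$. ■

*Proof of Proposition 3: Epochs.* Let $Q:=\lceil1/\sigma\rceil$, so that $Q\le K$ and $1/\sigma\le Q\le2/\sigma$. Under aggregate feedback, form $P=1$ group of all $K$ zones. Under zonal feedback, form $P=\lfloor K/Q\rfloor$ disjoint groups of $Q$ zones. In both cases $\kappa P\ge\Gamma/4$. Put

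$$D:=\Big\lfloor\frac{\log N}{\log(16T^{1/3})}\Big\rfloor\ge1,\qquad F:=\min\{T,SPD\},\qquad T_0:=\lfloor T/F\rfloor.$$

The adversary runs $F$ epochs of length $T_0$, which cover at least half the horizon. In any remaining slots the load is identically $1/2$. The epochs are labeled by the first $F$ triples of $[S]\times[P]\times[D]$ in lexicographic order. The three coordinates specify a benchmark interval, an active group and a depth. Zones outside the active group have zero response.

*Parameters.* Let $\theta:=T_0/(8\kappa)$.

- If $\theta\le Q^3$, take $M=1$ and $n=8\lceil\theta^{1/3}\rceil\le16\max\{1,\theta^{1/3}\}$.
- Otherwise, take $M=\lceil(\theta/Q^3)^{1/7}\rceil$ and $n=8QM^2\le32\,Q^{1/7}\theta^{2/7}$.

With $A=n/M$, the hypotheses of Lemma 3 hold for the active group and horizon $T_0$. Moreover, $Q^{1/7}\theta^{2/7}\le\theta^{1/3}$ exactly when $\theta\ge Q^3$. In both cases, therefore,

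$$n\le16T^{1/3},\qquad1/n\ge c_0\Psi(\kappa/T_0).\tag{22}$$

*Nesting.* The $D$ epochs of one group and benchmark interval must share one benchmark tariff. This is arranged by nesting, as in the classical lower bound for learning thresholds [19]. By (22), $MA^D\le n^D\le N$. Identify the first $MA^D$ levels with strings $(b,y_1,\dots,y_D)\in[M]\times[A]^D$ in lexicographic order, and treat higher levels like the last string. Likewise identify $[n]$ with $[M]\times[A]$.

At each depth $i$, draw a fresh instance of Lemma 3, and let $(b,X_{kb}^i)$ be its hidden levels. Map the string $(b,y_1,\dots,y_D)$ of zone $k$ to $(b,1)$, $(b,y_i)$ or $(b,A)$, according as $(y_1,\dots,y_{i-1})$ precedes, equals or follows $(X_{kb}^1,\dots,X_{kb}^{i-1})$. This map is nondecreasing. Composing the responses of Lemma 3 with it preserves (a1)–(a3), and the adversary remains oblivious.

Let the benchmark place mass $1/M$ on each string $(b,X_{kb}^1,\dots,X_{kb}^D)$, with unused coordinates chosen arbitrarily. At every depth it maps to the benchmark of Lemma 3. The resulting sequence belongs to $\mathcal U_S$. Conditionally on the earlier epochs, the utility's mapped tariffs form a policy for the fresh instance. Summing Lemma 3 over the epochs gives

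$$R_S(T)\ge2^{-16}\,T/n\ge c_0T\,\Psi(\kappa/T_0).$$

Now $\kappa/T_0\ge\min\{1,\Gamma SD/(4T)\}$ and $D\ge c_0\log N/\log T$, which proves (12).

Finally, if $T\le\Gamma/\sigma^3$, then $T_0/\kappa\le\max\{1,4T/\Gamma\}\le4Q^3$. Thus $M=1$, and the benchmark is unsplit. ■

## References

[1] S.-J. Kim and G. B. Giannakis, "An online convex optimization approach to real-time energy pricing for demand response," *IEEE Trans. Smart Grid*, vol. 8, no. 6, 2017.

[2] A. Lesage-Landry and J. A. Taylor, "Setpoint tracking with partially observed loads," arXiv:1709.04077, 2017.

[3] P. Li, H. Wang, and B. Zhang, "A distributed online pricing strategy for demand response programs," arXiv:1702.05551, 2017.

[4] K. Khezeli and E. Bitar, "Risk-sensitive learning and pricing for demand response," arXiv:1611.07098, 2016.

[5] A. Suggala, Y. J. Sun, P. Netrapalli, and E. Hazan, "Second order methods for bandit optimization and control," arXiv:2402.08929, 2024.

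[6] A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff, "Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret," arXiv:2611.33531, 2026.

[7] R. Kleinberg, A. Slivkins, and E. Upfal, "Bandits and experts in metric spaces," *J. ACM*, vol. 66, no. 4, 2019.

[8] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," in *Proc. FOCS*, 2003.

[9] S. Zuo, "Online learning with ordered experts (via two-point feedback)," arXiv:2611.07629, 2026.

[10] P. Okoroafor, V. Gupta, R. Kleinberg, and E. Goh, "Non-stochastic CDF estimation using threshold queries," in *Proc. SODA*, 2023, arXiv:2301.05682.

[11] M. Castiglioni, A. Lunghi, and A. Marchesi, "Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs," arXiv:2607.20258, 2026.

[12] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, "Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution," arXiv:2204.02366, 2022.

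[13] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, 1998.

[14] B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Probl. Inf. Transm.*, vol. 26, no. 2, 1990.

[15] S. Bubeck, N. Cesa-Bianchi, and S. M. Kakade, "Towards minimax policies for online linear optimization with bandit feedback," in *Proc. COLT*, 2012.

[16] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[17] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, 2002.

[18] A. Cohen, T. Hazan, and T. Koren, "Tight bounds for bandit combinatorial optimization," in *Proc. COLT*, 2017.

[19] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, vol. 2, 1988.
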